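# Exact Rates for Reweighted and Equal-Weight Kernel Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dao, De Sa and Ré showed that quadrature features reach kernel error $\epsilon$ with a number of samples of order $\epsilon^{-1/\gamma}$, for any $\gamma>0$, plus a term that is doubly exponential in $\gamma$. We show that this double exponential cannot be removed for two standard kinds of feature map: random Fourier features with optimized non-negative weights, and quasi-Monte Carlo features with optimized nodes. For the Gaussian kernel on a region of diameter $M$, the best error from $N$ samples is in both cases

$$N^{-\frac12\log\frac{8\log N}{eM^2}+o(1)}.$$

The lower bound holds in every dimension, and it is attained in dimensions up to nearly $\log N$. Consequently their term $\exp(e^{2\gamma+1}M^2)$ can be improved for these schemes by a factor of exactly $8$ in the exponent. We also show that exactness to degree $R$ costs $e^{(1+o(1))R}$ samples, and we answer two questions of Polyanskiy and Wu.

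## 1 Introduction

Fourier features let a kernel machine run as a linear model. A shift-invariant kernel is an average of complex exponentials, and any finite approximation of that average with non-negative weights gives a feature map. Rahimi and Recht [2] sample $N$ frequencies from the kernel's spectrum and weight them equally, which gives error of order $N^{-1/2}$.

Dao, De Sa and Ré [1] proposed rules that integrate all polynomials up to some degree $R$. Their Corollary 1 assumes such rules with at most $\beta\binom{d+R}{d}$ samples. For the unit-bandwidth Gaussian kernel on a region of diameter $M$ in $\mathbb R^d$, it bounds the sample complexity by

$$D(\epsilon)\le \beta 2^d\max\left(\exp\left(e^{2\gamma+1}M^2\right),\ (3/\epsilon)^{1/\gamma}\right)\quad\text{for every }\gamma>0. \tag{1}$$

If nodes and weights are both free, the double exponential in (1) is an artifact: for fixed $d$, a dense grid needs only $O(\log^d(1/\epsilon))$ nodes. Often only one of the two is free. The method suggested in [1] for building exact rules draws random nodes and fits their weights by non-negative least squares (NNLS), and its reweighted grid method follows the same pattern. Quasi-Monte Carlo features choose the nodes and keep the weights equal.

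We ask how far (1) can be improved under either restriction. The answer is the same for both, because both confine the frequencies to a ball of radius about $\sqrt{2\log N}$. Our contributions are as follows.

- In Section 3, we find the optimal error of reweighted random features and of equal-weight features, up to a factor $N^{o(1)}$. For these schemes the first term in (1) becomes $\exp((\frac18+o(1))e^{2\gamma+1}M^2)$, and this is sharp.
- In Section 4, we show that NNLS on Gaussian samples needs $e^{(1+o(1))R}$ of them to reach degree $R$ in fixed dimension. Thus no constant $\beta$ bounds the number of draws, although a bound of the shape (1) survives.
- In Section 5, we give a subgaussian kernel for which reweighting samples from the spectrum cannot beat error $N^{-1-o(1)}$.

Throughout, $N$ counts the frequencies drawn, which is the size of the NNLS problem. The solution may have far fewer non-zero weights.

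## 2 Related Work

The uniform error of random Fourier features is analyzed in [2, 3]. Quasi-Monte Carlo features built from low-discrepancy sequences have guarantees of order $1/N$, up to logarithmic factors [4, 5]. We show that the best equal-weight rules converge faster than every power of $N$, and we determine how much faster.

Fitting positive weights to random nodes was studied by Hayakawa [6]; see [9, 10] for recent work on general function spaces. Hayakawa, Lyons and Oberhauser [7] bound the number of samples in terms of Tukey depth. With Gaussian hypercontractivity [8], their bounds show that $O(8^R\binom{d+R}{d})$ samples suffice for degree $R$. Together with Theorem 2 of [1], this already gives error $N^{-c\log\log N}$ in fixed dimension, with $c\approx0.24$. We replace the base $8$ by the optimal base $e$, find the next term of the error exponent, and prove matching lower bounds.

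Equal-weight rules are classically called Chebyshev-type quadratures [12]. Bounding their size through the weight of an extreme node is an idea of Bernstein, which we adapt to approximate rules. Our upper bounds use the existence theorems of Kane [11] and of [7].

The closest analytic work is by Polyanskiy and Wu [13]. They showed that measures on $[-T,T]$ approximate the Gaussian Laplace transform on a complex disk with optimal error $e^{-\Theta(T^2\log T)}$. They conjectured the same lower bound for the characteristic function on a real interval (their Remark 2), and asked a related question about random nodes (their Remark 4). Theorem 1 proves the conjecture with sharp constants, and Corollary 2 answers the question. Our construction combines three classical tools: the Bargmann transform, interpolation at Chebyshev points, and the restricted-range principle for weighted polynomials [14].

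## 3 Kernels and Restricted Quadrature

Let $k(u)=e^{-\|u\|^2/2}$ on $\mathbb R^d$. Its spectrum is the standard Gaussian density $\Lambda$. Fix $M>0$. The error of a finite non-negative measure $\mu$ is

$$\operatorname{err}(\mu)=\sup_{\|u\|\le M}\left|k(u)-\int e^{\mathrm i u^\top\omega}\,d\mu(\omega)\right|.$$

A *rule* is a measure $\mu=\sum_i a_i\delta_{\omega_i}$ with $a_i\ge0$. Logarithms are natural. Our rates are expressed through

$$\mathcal E(R)=\left(\frac{eM^2}{8R}\right)^{R/2},$$

and we repeatedly use the following stability property:

$$\mathcal E(R')=\mathcal E(R)\,e^{o(R)}\quad\text{whenever } R'-R=o(R/\log R). \tag{2}$$

**Definition 1.** For independent $\omega_1,\dots,\omega_N\sim\Lambda$, let $\epsilon_{\rm rw}(N)$ be the infimum of $\operatorname{err}(\sum_i a_i\delta_{\omega_i})$ over $a\ge0$. Let $\epsilon_{\rm eq}(N)$ be the infimum of the error over rules with $D\le N$ nodes, each of weight $1/D$. Nodes may repeat.

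**Definition 2.** A random vector $\omega$ is *1-subgaussian* if $\mathbf E e^{t^\top\omega}\le e^{\|t\|^2/2}$ for all $t$.

Proofs are deferred to the appendices.

### 3.1 Bounded Frequencies

We first determine the cost of leaving out high frequencies.

**Theorem 1.** *Let $T\to\infty$.*

*(a) In every dimension, a non-negative measure supported on $\{|\omega^\top e_1|\le T\}$ has error at least $\mathcal E(T^2/2)\,e^{-o(T^2)}$.*

*(b) If $d=o(T^2/\log^3T)$, some probability measure on $\{\|\omega\|\le T\}$ has error at most $\mathcal E(T^2/2)\,e^{o(T^2)}$.*

For $d=M=1$, the optimal error is therefore $((\sqrt e+o(1))/(2T))^{T^2/2}$. This confirms the conjecture in [13]. The measure in (b) is designed to interpolate the kernel at Chebyshev points rather than to match its Taylor series.

### 3.2 Reweighted Random Features

**Theorem 2.** *Let $N\to\infty$.*

*(a) Let $\omega_1,\dots,\omega_N$ be 1-subgaussian, in any dimension and with any dependence. With probability at least $1-2/\log N$, every rule on these nodes has error at least $\mathcal E(\log N)N^{-o(1)}$.*

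*(b) If $d=o(\log N/(\log\log N)^3)$, then with probability tending to one,*

$$\epsilon_{\rm rw}(N)=\mathcal E(\log N)N^{o(1)}=N^{-\frac12\log\frac{8\log N}{eM^2}+o(1)}.$$

Part (a) allows the weights to depend on any data. It covers every sampling scheme with Gaussian marginals, including orthogonal random features and randomly shifted quasi-Monte Carlo points. It also covers nodes drawn from a Gauss–Hermite grid according to the grid weights, as in [1]. Such nodes are 1-subgaussian, because the one-dimensional rule is symmetric and its even moments are at most the Gaussian ones.

### 3.3 Equal-Weight Features

Choosing the nodes instead of the weights gives the same rate.

**Theorem 3.** *Let $N\to\infty$.*

*(a) In every dimension, a rule whose non-zero weights are all at least $1/N$ has error at least $\mathcal E(\log N)N^{-o(1)}$.*

*(b) If $d=o(\log N/(\log\log N)^3)$, then $\epsilon_{\rm eq}(N)=\mathcal E(\log N)N^{o(1)}$.*

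Theorems 2 and 3 also hold for cosine features. Taking real parts amounts to splitting each node into $\pm\omega_i$, and by (2) doubling $N$ does not change the rate.

### 3.4 Sample Complexity

Let $D(\epsilon)$ be the least $N$ with $\epsilon_{\rm eq}(N)\le\epsilon$, or the least $N$ with $\mathbf P(\epsilon_{\rm rw}(N)\le\epsilon)\ge1/2$. The next result applies to either choice.

**Corollary 1.** *Fix $d$ and a constant $C_0\ge1$. Let $A(\gamma)$ be the infimum of the numbers $A$ such that*

$$D(\epsilon)\le C_0\max\left(A,(3/\epsilon)^{1/\gamma}\right)\quad\text{for all }\epsilon\in(0,1).$$

*Then, as $\gamma\to\infty$,*

$$A(\gamma)=\exp\left(\left(\tfrac18+o(1)\right)e^{2\gamma+1}M^2\right).$$

So (1) has the right dependence on both $\gamma$ and $M$ for these schemes. Only the constant in the exponent can be improved.

## 4 Polynomially-Exact Rules

A rule is *exact to degree $R$* if it integrates every polynomial of degree at most $R$ as $\Lambda$ does. If signed weights were allowed, $\binom{d+R}{d}$ random nodes would almost surely suffice. Non-negativity makes the cost exponential.

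**Theorem 4.** *Let $R\to\infty$.*

*(a) Let $N\le\exp(R-30R^{1/3})$, in any dimension. No equal-weight rule with $N$ nodes is exact to degree $R$. The probability that $N$ Gaussian samples support a rule exact to degree $R$ tends to zero.*

*(b) Let $d=o(R/\log^3R)$ and $N\ge\exp(R+4R^{1/3}d^{2/3}\log R)$. Some equal-weight rule with $N$ nodes is exact to degree $R$. With probability tending to one, $N$ Gaussian samples support a rule exact to degree $R$. Both rules use only nodes of norm at most $\sqrt{3R}$.*

Polyanskiy and Wu [13, Remark 4] asked whether every Gaussian mixture centered on $N$ standard normal samples must have derivative at least $N^{-O(1)}$ somewhere in the complex unit disk. Combining Theorem 4 with their reweighting argument shows that it need not.

**Corollary 2.** *Let $d=1$ and let $\omega_1,\dots,\omega_N\sim\Lambda$ be independent. With probability tending to one, there is a probability vector $w$ with*

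$$\sup_{z\in\mathbb C,\,|z|\le1}\left|\sum_i w_i\Lambda'(z-\omega_i)\right|\le N^{-(1/2-o(1))\log\log N}.$$

## 5 Other Subgaussian Kernels

The bounds in [1] apply to every kernel with a subgaussian spectrum. The upper bound in Theorem 2 does not extend to that whole class.

**Proposition 1.** *Let $d=1$, and let the spectrum put mass $q_l\propto e^{-x_l^2/2}$ at $x_l=2\pi l/M$ for $l\in\mathbb Z$. This spectrum is 1-subgaussian. With probability tending to one, every reweighting of $N$ samples from it approximates the corresponding kernel on $[-M,M]$ with error at least $N^{-1-o(1)}$.*

## 6 Conclusion

We determined the best convergence rate of Gaussian kernel features when either the nodes are sampled from the spectrum or the weights are equal. In both cases the double exponential in (1) is necessary, and its exponent can be reduced by a factor of exactly $8$. To converge faster with non-negative weights, a feature map needs both very small weights and frequencies beyond the range of a typical sample.

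The results are asymptotic and keep $M$ fixed, and the equal-weight upper bound is an existence statement. Efficient constructions, and the sharp rate when $M^2$ is proportional to $\log N$, remain open.

## Appendix A: Construction of the Rules

Constants $C$ and $O(\cdot)$ may depend on $M$, but not on $d$.

Let $H_n$ be the Hermite polynomials for the weight $e^{-x^2}$. Put $\kappa_n=\sqrt{2^nn!}$, $p_n=H_n/\kappa_n$, and $\varphi_n(x)=p_n(x)e^{-x^2/2}$. We use four standard facts:

$$e^{sx-s^2/4}=\sum_{n\ge0}p_n(x)\frac{s^n}{\kappa_n},\qquad \int\varphi_l\varphi_n=\sqrt\pi\,\delta_{ln}, \tag{3}$$

$$|\varphi_n|\le1,\qquad \|\varphi_n\|_{L^1}\le C\sqrt{n+1}, \tag{4}$$

$$|\varphi_n(x)|\le(1-e^{-4t})^{-1/4}\exp\left(tn-\tfrac12x^2\tanh t\right)\quad(t>0), \tag{5}$$

$$\kappa_n/\kappa_l\ge(2n/e)^{(n-l)/2}\quad(0\le l\le n,\ n\ge1). \tag{6}$$

The first bound in (4) is from [15]. The second follows from Cauchy–Schwarz and $\int x^2\varphi_n^2=\sqrt\pi(n+\frac12)$. Bound (5) keeps one term of Mehler's formula $\sum_n z^n\varphi_n(x)^2=(1-z^2)^{-1/2}e^{-x^2(1-z)/(1+z)}$ at $z=e^{-2t}$. Bound (6) holds because the geometric mean of $l+1,\dots,n$ is at least $(n!)^{1/n}\ge n/e$.

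In this appendix, $R\to\infty$ through even integers and $d=o(R/\log^3R)$. Set

$$S=R^{1/3}d^{2/3}\log R,\qquad T^2=2R+4S,\qquad \Omega=\{\|x\|\le T\}.$$

Then $S=o(R/\log R)$ and $d\log R=o(S)$.

### A.1 A Density on the Ball

**Lemma 1.** *For large $R$ there are two probability densities supported on $\Omega$, each lying between $\Lambda/2$ and $2\Lambda$ on $\Omega$. The first has error at most $C\mathcal E(R)$. The second has the same moments as $\Lambda$ in all degrees below $R$.*

*Proof.* Take $M'=M$ for the first density and $M'=0$ for the second, and define

$$\Pi(s)=\prod_{j=1}^{R/2}\left(s^2+M'^2\cos^2\frac{(2j-1)\pi}{2R}\right).$$

We will multiply $\Lambda$ by a factor $1+\psi$ that vanishes outside $\Omega$, choosing $\psi$ so that a transform of it is divisible by $\Pi$.

*Step 1: the transform.* For a bounded real radial function $\psi$, define the even entire function

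$$\mathcal B\psi(s)=e^{-s^2/4}\int\psi(x)e^{sx_1-\|x\|^2/2}\,dx=\sum_n c_n(\psi)\frac{s^n}{\kappa_n}.$$

By (3), $c_n(\psi)=\int\psi(x)p_n(x_1)e^{-\|x\|^2/2}dx$. Evaluating a Gaussian integral gives

$$|\mathcal B\psi(s)|\le(2\pi)^{d/2}\|\psi\|_\infty e^{|s|^2/4}. \tag{7}$$

Let $\vartheta$ be uniform on the unit sphere. For even $l<R$, put $m_l=\mathbf E\vartheta_1^l=\prod_{0\le j<l/2}\frac{1+2j}{d+2j}$ and

$$\chi_l(x)=\pi^{-d/2}m_l^{-1}\,\mathbf E[p_l(\vartheta^\top x)]\,e^{-\|x\|^2/2}.$$

This function is radial, and (4) gives $\|\chi_l\|_\infty\le m_l^{-1}\le R^{O(d)}$. By (3),

$$\int p_l(\vartheta^\top x)e^{sx_1-\|x\|^2}dx=\pi^{d/2}e^{s^2/4}(s\vartheta_1)^l/\kappa_l,$$

so $\mathcal B\chi_l(s)=s^l/\kappa_l$.

The remainder of $\mathcal B\psi$ on division by $\Pi$ is an even polynomial $\sum_{l<R}b_ls^l/\kappa_l$. Define $\mathcal P\psi=\sum_l b_l\chi_l$. The map $\mathcal P$ is linear, and $\mathcal B(\psi-\mathcal P\psi)/\Pi$ is entire.

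*Step 2: bounding the remainder.* For $n\ge R$ and $r=\sqrt{n/2}$, Hermite's formula gives the remainder of $s^n$ as

$$\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{z^n}{\Pi(z)}\,\frac{\Pi(z)-\Pi(s)}{z-s}\,dz.$$

The coefficients of $\Pi$ are non-negative. Hence the coefficient of $s^l$ in the last fraction has modulus at most $r^{-l-1}\Pi(r)$. For large $R$,

$$\frac{\Pi(r)}{|\Pi(z)|}\le\left(\frac{r^2+M^2}{r^2-M^2}\right)^{R/2}\le e^{3M^2}.$$

So the coefficient of $s^l$ in the remainder is at most $e^{3M^2}r^{n-l}$ in modulus. Taking remainders is continuous under locally uniform convergence, so we may sum over $n$. Using (6), we get

$$|b_l|\le|c_l(\psi)|+e^{3M^2}\sum_{n\ge R}(e/4)^{(n-R)/2}|c_n(\psi)|. \tag{8}$$

*Step 3: $\mathcal P$ is small on functions that vanish on $\Omega$.* Let $\psi$ vanish on $\Omega$, with $\|\psi\|_\infty\le1$. Put $t=\sqrt{S/R}$, so that $tS=d\log^{3/2}R$. For $n\le R+S$, bound (5) gives

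$$|c_n(\psi)|\le R\,e^{t(R+S)}\int_{\|x\|>T}e^{-\frac12\|x\|^2\tanh t}dx\le R^{O(d)}\exp\big(t(R+S)-(R+2S)\tanh t\big).$$

For the last step, reserve a factor $e^{-\|x\|^2/(2R)}$ for the integration and use $\|x\|>T$ in what remains. Since $\tanh t\ge t-t^3/3$ and $S\le R/4$, the exponent is at most $-tS+t^3R/2=-tS/2$.

For $n>R+S$, bound (4) gives $|c_n(\psi)|\le C(2\pi)^{d/2}\sqrt{n+1}$. These terms contribute at most $R^{O(d)}e^{-S/6}$ to (8). As $S\ge tS$,

$$\|\mathcal P\psi\|_\infty\le R^{O(d)}\exp\left(-\tfrac16d\log^{3/2}R\right)\le\tfrac15$$

for large $R$.

*Step 4: the density.* The map $g\mapsto\mathcal P((1+g)\mathbf 1_{\Omega^c})$ is therefore a contraction on bounded radial functions. Its fixed point satisfies $\|g\|_\infty\le1/4$. Define

$$\psi=g-(1+g)\mathbf 1_{\Omega^c},\qquad \rho_0=(1+\psi)\Lambda=(1+g)\mathbf 1_\Omega\,\Lambda.$$

Then $\|\psi\|_\infty\le1$, and $\mathcal B\psi/\Pi$ is entire by Step 1.

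If $M'=0$, then $\mathcal B\psi(s)=O(s^R)$, so $\int\psi\Lambda x_1^n=0$ for $n<R$. By radial symmetry the same holds for powers of every linear form. These powers span the polynomials, so $\rho_0$ is the second density.

If $M'=M$, radial symmetry gives

$$\int e^{\mathrm iu^\top x}\rho_0(x)\,dx-k(u)=(2\pi)^{-d/2}e^{-\|u\|^2/4}\,\mathcal B\psi(\mathrm i\|u\|).$$

For real $|\xi|\le M$ we have $|\Pi(\mathrm i\xi)|\le2(M/2)^R$, since $\Pi(\mathrm i\xi)$ is, up to sign, the monic Chebyshev polynomial of $[-M,M]$. On $|s|=\sqrt{2R}$ we have $|\Pi(s)|\ge(2R-M^2)^{R/2}\ge(2R)^{R/2}/C$. Apply the maximum principle to $\mathcal B\psi/\Pi$ on this circle and use (7):

$$\operatorname{err}(\rho_0)\le C(M/2)^R(2R)^{-R/2}e^{R/2}=C\mathcal E(R).$$

The mass of $\rho_0$ differs from $1$ by at most this error. Normalizing $\rho_0$ at most doubles the error and gives the first density. ∎

### A.2 Discretization

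We use two published results. Let $\rho$ be a probability measure with full support on a compact path-connected space. Let $V$ be a space of continuous functions with $\rho$-mean zero, of finite dimension $p\ge1$.

- **Kane [11, Theorem 4].** Let $K=\sup_{0\ne f\in V}\sup f/|\inf f|$. For every integer $N>(p-1)(K+1)$ there are $N$ points, not necessarily distinct, on which every $f\in V$ sums to zero.
- **Hayakawa, Lyons and Oberhauser [7, Theorem 14].** Let $\alpha=\inf_{0\ne f\in V}\rho(f\le0)$. With probability greater than $1-2^{-p}$, a sample of $n\ge3p/\alpha$ independent points from $\rho$ supports a probability measure under which every $f\in V$ has mean zero.

**Lemma 2.** *Let $\rho$ be either density from Lemma 1, and let $N\ge e^{R+3S}$. Some equal-weight rule with $N$ nodes in $\Omega$ matches the moments of $\rho$ up to degree $2R$. With probability tending to one, $N$ Gaussian samples support a rule on $\Omega$ with the same property.*

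*Proof.* Let $V$ consist of the polynomials of degree at most $2R$ with $\rho$-mean zero. Then $2R\le p\le R^{O(d)}$.

Kellogg's inequality [16] gives $\|\nabla f\|\le(2R)^2T^{-1}\sup_\Omega|f|$ on $\Omega$ for $f\in V$. Hence $|f|\ge\frac12\sup_\Omega|f|$ on some ball of radius $T/(16R^2)$ inside $\Omega$. Since $\rho\ge\frac12(2\pi)^{-d/2}e^{-T^2/2}$ on $\Omega$, and $f$ has mean zero,

$$\int\max(-f,0)\,\rho=\tfrac12\int|f|\,\rho\ge W^{-1}\sup_\Omega|f|,\qquad W=R^{O(d)}e^{R+2S}.$$

It follows that $K\le W$ and $\alpha\ge1/W$. Also $pW=o(N)$, because $d\log R=o(S)$. Kane's theorem gives the first claim.

For the second, keep each Gaussian sample $\omega$ with probability $\rho(\omega)/(2\Lambda(\omega))$. The kept points are independent with density $\rho$. With probability tending to one there are at least $N/3\ge3pW$ of them, and [7] applies. ∎

## Appendix B: Proofs

The lower bounds use only the first coordinate. We write $\nu$ for the first marginal of $\mu$, and $\mathbf Ef$ for the mean of $f$ under the one-dimensional Gaussian $\Lambda_1$. Restricting to $u=\xi e_1$ shows that $\operatorname{err}(\nu)\le\operatorname{err}(\mu)$.

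### B.1 Proof of Theorem 1

We need two lemmas. The first says that a measure that beats the claimed rate is almost exact on polynomials.

**Lemma 3.** *Fix $K,\delta>0$ and let the integer $R$ be large. Let $\nu\ge0$ be supported on $[-K\sqrt R,K\sqrt R]$, with $\operatorname{err}(\nu)\le\mathcal E(R)e^{-\delta R}$. Then every polynomial $f$ of degree at most $R$ satisfies*

$$\left|\int f\,d\nu-\mathbf Ef\right|\le e^{-\delta R/2}\,\mathbf E|f|.$$

*Proof.* Constants here may also depend on $K$. Put $c_n=\int p_n\,d\nu-\mathbf Ep_n$. By (3),

$$\Delta(s):=e^{-s^2/4}\int e^{sx}\,d(\nu-\Lambda_1)=\sum_nc_n\frac{s^n}{\kappa_n}.$$

On the segment $I=[-\mathrm iM,\mathrm iM]$, the hypothesis gives $|\Delta|\le C\mathcal E(R)e^{-\delta R}$. The mass of $\nu$ is at most $2$, so (4) gives $|c_n|\le2e^{K^2R/2}+C\sqrt{n+1}$.

Let $q$ be the Taylor polynomial of $\Delta$ of degree $R'=R+\lceil R/\sqrt{\log R}\rceil$. By (6), on $I$,

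$$|\Delta-q|\le e^{O(R)}R^{-R'/2}\le\mathcal E(R)\exp\left(O(R)-\tfrac12R\sqrt{\log R}\right).$$

Thus $\max_I|q|\le C\mathcal E(R)e^{-\delta R}$. Put $r=\log R$. The Bernstein–Walsh inequality for a segment gives, on $|s|=r$,

$$|q(s)|\le\left(\frac{r+\sqrt{r^2+M^2}}{M}\right)^{R'}\max_I|q|\le(2r/M)^R\,\mathcal E(R)\,e^{-\delta R+o(R)}.$$

For $n\le R$, bound (6) gives $\kappa_nr^{R-n}\le\kappa_R$. Cauchy's estimate therefore yields

$$|c_n|\le\kappa_R(2/M)^R\,\mathcal E(R)\,e^{-\delta R+o(R)}=\sqrt{R!\,e^R/R^R}\;e^{-\delta R+o(R)}=e^{-\delta R+o(R)}.$$

Finally, write $f=\sum_{n\le R}f_np_n$. By (3) and (4),

$$|f_n|=\pi^{-1/2}\left|\int f(x)e^{-x^2/2}\varphi_n(x)\,dx\right|\le\sqrt2\,\mathbf E|f|.$$

Summing $f_nc_n$ over $n\le R$ proves the lemma. ∎

Let $h_n$ be the orthonormal polynomials for $\Lambda_1$. They satisfy $xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$.

**Lemma 4.** *Let $L$ be large and put $y_L=2\sqrt L-15L^{-1/6}$.*

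*(a) Some polynomial $f_L$ of degree $2L+1$ satisfies $f_L\le0$ on $(-\infty,y_L]$, $\mathbf Ef_L\ge L^{-1/6}$, and $\mathbf E|f_L|\le5\sqrt L$.*

*(b) If $|x|\ge2\sqrt L$, then $h_L(x)^2\ge e^{2L-1}/\sqrt L$.*

*Proof.* (a) Let $m=\lceil L^{1/3}\rceil$, and put

$$v_l=\sqrt{\tfrac2{m+1}}\sin\tfrac{\pi l}{m+1},\qquad Q=\sum_{l=1}^mv_lh_{L-m+l}.$$

Then $\mathbf EQ^2=1$ and $\sum_{l<m}v_lv_{l+1}=\cos\frac\pi{m+1}$. The recurrence gives

$$\mathbf E[xQ^2]\ge2\sqrt{L-m}\,\cos\frac\pi{m+1}\ge2\sqrt L-14L^{-1/6}.$$

It also gives $(\mathbf E[x^2Q^2])^{1/2}\le2\sqrt{L+1}$. So $f_L=(x-y_L)Q^2$ has the stated properties.

(b) By symmetry, take $x\ge2\sqrt L$. The ratios $r_n=\sqrt n\,h_n(x)/h_{n-1}(x)$ satisfy $r_1=x$ and $r_{n+1}=x-n/r_n$. For $n\le L$, the numbers $\lambda_n=(x+\sqrt{x^2-4n})/2$ decrease and satisfy $\lambda_n=x-n/\lambda_n$. By induction, $r_{n+1}\ge\lambda_n$. Hence

$$\sqrt{L!}\,h_L(x)\ge L^{L/2}\prod_{n=0}^{L-1}\left(1+\sqrt{1-n/L}\right)\ge L^{L/2}\exp\left(L\int_0^1\log(1+\sqrt{1-t})\,dt\right).$$

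The integral equals $1/2$. Now use $L!\le e\sqrt L\,(L/e)^L$. ∎

*Proof of Theorem 1.* (a) Let $L$ be the least integer with $y_L\ge T$, and put $R=2L+1=T^2/2+O(T^{2/3})$. Fix $\delta>0$ and suppose that $\operatorname{err}(\nu)\le\mathcal E(R)e^{-\delta R}$. Since $\int f_L\,d\nu\le0$, Lemma 3 with $K=2$ gives

$$L^{-1/6}\le5\sqrt L\,e^{-\delta R/2}.$$

This is false for large $T$. As $\delta$ was arbitrary, (2) gives the claim.

(b) Apply Lemma 1 with the largest even $R$ such that $2R+4R^{1/3}d^{2/3}\log R\le T^2$. Then $R=T^2/2-o(T^2/\log T)$, and (2) applies. ∎

### B.2 Proofs of Theorems 2 and 3

*Upper bounds.* Take the largest even $R$ with $R+3S\le\log N$, so that $R=\log N-o(\log N/\log\log N)$. Discretize the first density $\rho$ of Lemma 1 by Lemma 2.

The resulting rule and $\rho$ are probability measures on $\Omega$ with equal moments up to degree $2R$. By Taylor's theorem, their Fourier transforms differ on $\|u\|\le M$ by at most

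$$2(MT)^{2R}/(2R)!\le(C/R)^R=o(\mathcal E(R)).$$

The rule therefore has error at most $C\mathcal E(R)=\mathcal E(\log N)N^{o(1)}$. This proves the upper bound in part (b) of both theorems. The lower bound in each part (b) follows from the corresponding part (a).

*Proof of Theorem 2(a).* Put $T^2=2\log N+2\log\log N$. The probability that some $|\omega_i^\top e_1|$ exceeds $T$ is at most $2Ne^{-T^2/2}=2/\log N$. Outside this event, apply Theorem 1(a) and (2). ∎

*Proof of Theorem 3(a).* Fix $\delta>0$ and suppose that $\operatorname{err}(\nu)\le\mathcal E(\log N)N^{-\delta}$ with $N$ large. Every atom of $\nu$ has mass at least $1/N$. We bound the positions of the atoms in two stages.

Let $m=\lfloor\frac14\log N\rfloor$ and $\tau=M/(2m)$. For $t\in[\tau/2,\tau]$, consider $F_t(x)=(\sin(tx)/t)^{2m}$. This is a combination of exponentials with frequencies in $[-M,M]$. The moduli of its coefficients sum to $t^{-2m}\le(4m/M)^{2m}$. Since $\operatorname{err}(\nu)\le(C/m)^{2m}$ and $F_t(x)\le x^{2m}$,

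$$\int F_t\,d\nu\le\mathbf Ex^{2m}+C^m\le2(2m)^m.$$

So each atom $x$ satisfies $|\sin(tx)|/t\le(2N)^{1/(2m)}\sqrt{2m}\le C\sqrt m$ for all such $t$.

If $|x|>1/\tau$, the values $tx$ fill an interval of length at least $1/2$. Some $t$ then has $|\sin(tx)|\ge\sin\frac14$, which forces $1/\tau\le C\sqrt m$. This is impossible for large $N$. Hence $|x|\le1/\tau$, and taking $t=\tau$ gives $|x|\le C\sqrt m$.

Now let $L=\lceil\frac12\log N+\log\log N\rceil$ and $R=2L$. By (2), $\operatorname{err}(\nu)\le\mathcal E(R)e^{-\delta R/2}$. The first stage lets us apply Lemma 3, which gives $\int h_L^2\,d\nu\le2$. By Lemma 4(b), $h_L(x)^2>2N$ whenever $|x|\ge2\sqrt L$, so no atom lies in that range.

Theorem 1(a) with $T=2\sqrt L$ now gives $\operatorname{err}(\nu)\ge\mathcal E(\log N)N^{-o(1)}$. This contradicts our assumption. ∎

### B.3 Proof of Corollary 1

Let $\epsilon(N)$ denote $\epsilon_{\rm eq}(N)$ or the lower median of $\epsilon_{\rm rw}(N)$. It is non-increasing, and $D(\epsilon)$ is the least $N$ with $\epsilon(N)\le\epsilon$. By Theorems 2 and 3, $\epsilon(N)=N^{-G(N)}$ with

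$$G(N)=\tfrac12\log\frac{8\log N}{eM^2}+o(1).$$

Fix $\delta\in(0,1)$. Put $\delta'=\frac14\log(1+\delta)$ and $A_\pm=\exp((1\pm\delta)e^{2\gamma+1}M^2/8)$, and let $\gamma$ be large.

For $N\ge A_+/2$ we have $G(N)\ge\gamma+\delta'$ and $N^{\delta'}\ge2^\gamma$, so $\epsilon(N)\le(2N)^{-\gamma}$. Thus $N=\lfloor\max(A_+,\epsilon^{-1/\gamma})\rfloor$ achieves error $\epsilon$, and $A(\gamma)\le A_+$.

For $N=\lfloor A_-\rfloor$ we have $G(N)\le\gamma-\delta'$ and $N^{\delta'}>3C_0^\gamma$. So $\epsilon:=3(N/C_0)^{-\gamma}$ is smaller than $\epsilon(N)$. Then $D(\epsilon)>N=C_0(3/\epsilon)^{1/\gamma}$, which forces $A(\gamma)\ge N/C_0$. Letting $\delta\to0$ completes the proof. ∎

### B.4 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* (a) Let $L=\lfloor(R-1)/2\rfloor$. An exact rule integrates $f_L$ to a positive number, so it has a node whose first coordinate exceeds $y_L$. Also,

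$$y_L^2/2\ge R-24R^{1/3}-2.$$

The probability that a Gaussian sample contains such a node is at most $Ne^{-y_L^2/2}$, which tends to zero.

For an equal-weight rule, put $L'=\lfloor y_L^2/4\rfloor$. Exactness gives $\int h_{L'}^2\,d\nu=1$. Applying Lemma 4(b) at the node above,

$$N\ge e^{2L'-1}/\sqrt{L'}>\exp(R-30R^{1/3})$$

for large $R$.

(b) Apply Lemma 2 to the second density of Lemma 1, using whichever of $R+1$ and $R+2$ is even. ∎

*Proof of Corollary 2.* By Theorem 4(b), with probability tending to one the sample supports weights $a_i$ that are exact to a degree $R=(1-o(1))\log N$, on nodes of size at most $\sqrt{3R}$. Comparing Taylor series gives

$$\left|\sum_ia_ie^{z\omega_i}-e^{z^2/2}\right|\le(C/R)^{R/2}\quad\text{for }|z|\le2.$$

Following [13], put $w_i=a_ie^{\omega_i^2/2}/Z$, where $Z\ge1$ is the normalizing constant. Then

$$\sum_iw_i\Lambda(z-\omega_i)=\frac{e^{-z^2/2}}{Z\sqrt{2\pi}}\sum_ia_ie^{z\omega_i}.$$

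On $|z|\le2$ this is within $(C/R)^{R/2}$ of a constant. Cauchy's estimate bounds its derivative on the unit disk. ∎

### B.5 Proof of Proposition 1

By Poisson summation, $\sum_le^{-(x_l-t)^2/2}$ is largest at $t=0$. Completing the square gives $\sum_lq_le^{tx_l}\le e^{t^2/2}$, so the spectrum is 1-subgaussian.

Let $l$ be the least positive integer with $q_l\le1/(N\log N)$. Then $l=O(\sqrt{\log N})$ and $q_{l-1}/q_l=e^{O(l)}$, so $q_l=N^{-1-o(1)}$. The sample misses $x_l$ with probability at least $1-1/\log N$.

On this event, multiply the approximation error by $e^{-\mathrm ix_lu}$ and average over $u\in[0,M]$. By orthogonality the result is $q_l$, whatever the weights. The maximum error is therefore at least $q_l$. ∎
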